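\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\tS}{\mathrm{S}}
\newcommand{\ac}{\boldsymbol{a}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\sync}{\mathbin{|\!|\!|}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\True}{\mathtt{True}}
\newcommand{\False}{\mathtt{False}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Quantifier Elimination for Synthesis of Manufacturing Controllers\\
over Bounded Action Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility that offers manufacturing as a service has to decide whether it can carry out a given recipe and, if so, produce a controller for its resources. De Giacomo, Felli, Logan, Patrizi and Sardina formalized this as a simulation problem between recursion-free ConGolog programs. They solved it for bounded relational action theories with a fully specified initial situation, by building a finite abstraction of an infinite game and carrying a winning strategy back along a bisimulation. Here we give a direct and self-contained proof of their result. A bounded state is a tuple of objects of fixed length, and a move between two such tuples is described by a formula of pure equality. Over given variables and constants there are only finitely many inequivalent formulas of this kind. Hence iterating the definition of simulation terminates, and a controller is obtained by solving the resulting formulas. The bound need not be known in advance.
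\end{abstract}

\section{Introduction}

When manufacturing is offered as a service, a facility receives recipes that were written without reference to its machines. Before accepting one, it must check that each task the recipe may request can be implemented on its resources, in a way that leaves all later requests implementable too. It also needs a \emph{controller} that chooses these implementations. This is a form of behavior composition \citep{DPS13} in which the state space is infinite, since new parts keep entering the facility.

\citet{SD09} studied composition for ConGolog programs in the situation calculus. They reduced it to a greatest fixpoint, a simulation, whose computation need not terminate. \citet{DFLPS18}, henceforth DFLPS, adapted the problem to manufacturing; see also the journal version \citep{DFLPS22}. The main result of DFLPS concerns recursion-free programs over relational theories with a fully specified initial situation. It states that realizability is decidable, and that a controller can be synthesized, provided that the number of facts true at any one time is bounded.

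Their proof has three layers. First, realizability is translated into a $\mu$-calculus property of an infinite game arena. Second, the arena is shown to be generic, that is, insensitive to renaming of objects, so that the abstraction theorem of \citet{CDMP18} provides an equivalent finite arena. Third, a strategy is extracted from the finite arena and transferred to the infinite one, through a sequence of isomorphisms supplied by a persistence-preserving bisimulation.

In this paper, we prove the same result by evaluating the definition of simulation directly on the infinite state space. Our only tool is quantifier elimination for equality, which we prove in a few lines. We use no genericity, isomorphisms, finite abstraction or bisimulation. There is no strategy to transfer, because the formulas we compute speak about the actual objects.

The ingredients are classical; our contribution is to show that they suffice for this theorem. Evaluating fixpoints in closed form over equality constraints is due to \citet{KKR95}, and \citet{PV14} used such constraints to represent and progress situation calculus databases. The same finiteness underlies computation with orbit-finite sets, where games are solved by passing to a quotient \citep{KL19}. Our symbolic unfolding of program steps follows the characteristic graphs of \citet{CL08}, and our bound on remaining programs plays the role of the syntactic closure of \citet{DLPS16}. The proof, which is in Section~\ref{sec:synthesis}, invokes no result from these works. The sections before it recall the problem.

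\section{Situation Calculus}

We use basic action theories (BATs) with concurrent actions \citep{Reiter01}. Objects form a countably infinite set $\Delta$, and each object is its own name. We take $\Delta=\mathbb N$, with equality as the only built-in relation. There are finitely many fluents and action types. As usual for bounded theories \citep{DLP16}, the language is \emph{relational}: object terms are variables or constants, and situation-independent predicates count as fluents that never change.

A \emph{compound action term} $\ac$ is a finite list of simple action terms, and denotes the set of these actions. By unique names for actions, an equation $\ac_1=\ac_2$ amounts to a Boolean combination of equations between arguments.

A \emph{query} is a first-order formula over the fluents, with situation arguments suppressed and quantifiers ranging over $\Delta$. A \emph{database} $I$ is a set of ground fluent atoms, called \emph{facts}, and is viewed as an interpretation over $\Delta$. Each situation has a database, consisting of the facts true in it. The initial situation is fully specified, by a finite list of its facts.

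Substituting a term $\ac$ into the precondition and successor state axioms, and simplifying by unique names and domain closure for action types, yields queries $\n{Poss}_{\ac}$ and $\Phi_{f,\ac}(\vec x)$. If $s$ has database $I$, then a ground action $\ac$ is executable in $s$ iff $I\models\n{Poss}_{\ac}$, and the database of $\n{do}(\ac,s)$ is
\begin{equation}\label{eq:prog}
I\cdot\ac=\{f(\vec d)\mid I\models\Phi_{f,\ac}(\vec d)\}.
\end{equation}
A BAT is \emph{bounded} if, for some $b$, every executable situation has at most $b$ facts.

\section{ConGolog with Synchronized Concurrency}\label{sec:congolog}

Programs are those of recursion-free ConGolog \citep{DLL00}, together with the synchronized concurrency operator $\sync$ of DFLPS:
\[
\ac,\qquad \phi?,\qquad \delta_1;\delta_2,\qquad \delta_1\mid\delta_2,\qquad
\pi x.\delta,\qquad \delta^*,\qquad \delta_1\parallel\delta_2,\qquad \delta_1\sync\delta_2 .
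\]
Here $\phi$ is a query. Conditionals and while loops are abbreviations, and $\n{nil}$ stands for $\True?$. A program $\delta$ may terminate when the following query $\n{Final}(\delta)$ holds, where $\circ$ is any of $;$, $\parallel$ and $\sync$:
\[
\begin{array}{ll}
\n{Final}(\ac)=\False, & \n{Final}(\delta_1\mid\delta_2)=\n{Final}(\delta_1)\lor\n{Final}(\delta_2),\\
\n{Final}(\phi?)=\phi, & \n{Final}(\delta_1\circ\delta_2)=\n{Final}(\delta_1)\land\n{Final}(\delta_2),\\
\n{Final}(\delta^*)=\True,\qquad & \n{Final}(\pi x.\delta)=\exists x.\n{Final}(\delta).
\end{array}
\]
Execution in a database $I$ is governed by these rules, where $i\in\{1,2\}$ and $d\in\Delta$:
\begin{gather*}
\frac{}{\ac\step{\ac}\n{nil}}\qquad
\frac{\delta_i\step{\ac}\delta'}{\delta_1\mid\delta_2\step{\ac}\delta'}\qquad
\frac{\delta[x/d]\step{\ac}\delta'}{\pi x.\delta\step{\ac}\delta'}\qquad
\frac{\delta\step{\ac}\delta'}{\delta^*\step{\ac}\delta';\delta^*}\\[1ex]
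\frac{\delta_1\step{\ac}\delta_1'}{\delta_1;\delta_2\step{\ac}\delta_1';\delta_2}\qquad
\frac{I\models\n{Final}(\delta_1)\quad\delta_2\step{\ac}\delta_2'}{\delta_1;\delta_2\step{\ac}\delta_2'}\\[1ex]
\frac{\delta_1\step{\ac}\delta_1'}{\delta_1\parallel\delta_2\step{\ac}\delta_1'\parallel\delta_2}\qquad
\frac{\delta_2\step{\ac}\delta_2'}{\delta_1\parallel\delta_2\step{\ac}\delta_1\parallel\delta_2'}\qquad
\frac{\delta_1\step{\ac_1}\delta_1'\quad\delta_2\step{\ac_2}\delta_2'}
     {\delta_1\sync\delta_2\step{\ac_1\cup\ac_2}\delta_1'\sync\delta_2'}
\end{gather*}
A \emph{step} in $I$ is a derivable $\delta\step{\ac}\delta'$ such that $I\models\n{Poss}_{\ac}$. Thus, as in DFLPS, only the joint action is tested for executability. The predicate $\n{Trans}(\delta,s,\delta',s')$ holds iff there is such a step in the database of $s$ with $s'=\n{do}(\ac,s)$. Its reflexive transitive closure is $\n{Trans}^*$. Finally, $\n{Do}(\delta,s,s')$ holds iff $\n{Trans}^*(\delta,s,\delta',s')$ for some $\delta'$ that is final in $s'$.

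\section{Modelling Recipes and Facilities}

A \emph{manufacturing problem} consists of the following data.
\begin{itemize}
\item A BAT $\mathcal D_\tS$ for the facility, and an \emph{available program} $\delta^0_\tS$ over it. In DFLPS this program is the synchronized composition of the programs of the resources.
\item A BAT $\mathcal D_\tT$ with its own fluents and actions, and a \emph{target program} $\delta^0_\tT$, the recipe.
\item Finitely many \emph{action rules} $A(\vec x)\leftrightarrow\delta_A(\vec x)$, which map the compound actions of the recipe to programs over $\mathcal D_\tS$. We write $\ac\mapsto\gamma$ if $\ac=A(\vec d)$ and $\gamma=\delta_A(\vec d)$ for some rule and some $\vec d$.
\item For some target fluents $f$, a \emph{fluent rule} $f(\vec x)\leftrightarrow\varphi_f(\vec x)$, where $\varphi_f$ is a query over $\mathcal D_\tS$. We write $\n{Agree}$ for the conjunction of the sentences $\forall\vec x.\,f(\vec x)\equiv\varphi_f(\vec x)$.
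\end{itemize}
A recipe may observe the facility: in its tests, designated fluents $f$ are read as $\varphi_f$. We cover this by allowing the tests of $\delta^0_\tT$ to be arbitrary queries over the fluents of both theories. Accordingly, from now on a database contains the facts of both theories. An action of one theory leaves each fluent $f$ of the other unchanged, so that $\Phi_{f,\ac}(\vec x)$ is $f(\vec x)$.

\section{Realizability via Simulation}

Consider a pair $c=\tup{\delta_\tT,s_\tT;\delta_\tS,s_\tS}$ of a target and a system configuration, and let $I_c$ be the union of the databases of $s_\tT$ and $s_\tS$. The pair is \emph{acceptable} if $I_c$ satisfies
\begin{equation}\label{eq:ok}
(\n{Final}(\delta_\tT)\supset\n{Final}(\delta_\tS))\land\n{Agree}.
\end{equation}
A \emph{challenge} at $c$ is a step $\delta_\tT\step{\ac}\delta_\tT'$ in $I_c$ together with a program $\gamma$ such that $\ac\mapsto\gamma$. An \emph{outcome} of the challenge is a pair $\tup{\delta'_\tT,\n{do}(\ac,s_\tT);\delta'_\tS,s'_\tS}$ such that
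\begin{equation}\label{eq:outcome}
\n{Trans}^*(\delta_\tS,s_\tS,\delta'_\tS,s'_\tS)\land\n{Do}(\gamma,s_\tS,s'_\tS).
\end{equation}
The initial pair $c_0$ consists of $\delta^0_\tT$ and $\delta^0_\tS$ in their initial situations.

\begin{definition}[Realizability]
The \emph{simulation} $\preceq$ is the largest set of acceptable pairs such that every challenge at a pair in the set has an outcome in the set. The target program is \emph{realizable} if $c_0$ belongs to $\preceq$.
\end{definition}

\begin{definition}[Controller]
A \emph{controller} takes a pair $c$ in $\preceq$ that is reachable from $c_0$ through challenges and outcomes, and a challenge at $c$. It returns a sequence of system configurations, linked by $\n{Trans}$, that leads from $c$ to an outcome in $\preceq$.\footnote{DFLPS do not mention reachability in their definition, but the controller they construct is defined on histories from the initial state, hence on reachable pairs. They also write a program as a program counter together with the values of its pick variables. We keep those values substituted in the program.}
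\end{definition}

\section{Controller Synthesis}\label{sec:synthesis}

We first show that fixpoints can be computed over pure equality. We then write the definition of $\preceq$ as such a fixpoint.

\subsection{Fixpoints over equality}

An \emph{equality formula} is a query without fluents. It may contain constants from $\Delta$.

\begin{lemma}\label{lem:eq}
\begin{enumerate}
\item[(a)] One can decide whether an equality formula is satisfiable and, if it is, compute a solution.
\item[(b)] Let $\Psi(X,\vec u)$ be an equality formula with free variables $\vec u$, extended with a predicate $X$ of arity $|\vec u|$ that occurs only positively. One can compute quantifier-free equality formulas that define the least and the greatest solution of $X(\vec u)\equiv\Psi(X,\vec u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be quantifier-free, and let $T$ consist of its constants and its variables other than $x$. The value of $x$ either equals that of a term in $T$ or differs from all of them, and the latter is always possible because $\Delta$ is infinite. Hence
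\[
\exists x.\theta\ \equiv\ \theta^{\mathrm{new}}\lor\bigvee_{t\in T}\theta[x/t],
\]
where $\theta^{\mathrm{new}}$ replaces $x=x$ by $\True$ and every other equation involving $x$ by $\False$. So all quantifiers can be eliminated, without introducing constants or free variables.

(a) A sentence is decided by eliminating its quantifiers and comparing constants. This decides satisfiability, and also equivalence. A solution is found one variable at a time: quantify the other variables existentially, eliminate them, and try the constants of the formula and one further object.

(b) Start from $X_0=\False$ or $X_0=\True$, respectively, and let $X_{j+1}$ be $\Psi(X_j,\vec u)$ with its quantifiers eliminated. By positivity the sequence is monotone. Every $X_j$ is a Boolean combination of the finitely many equations among $\vec u$ and the constants of $\Psi$. Hence $X_{j+1}\equiv X_j$ for some $j$, which we detect by (a). This $X_j$ is the required solution.
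\end{proof}

\subsection{States and their size}

Situations grow without limit, but only their databases matter. A \emph{state} is a tuple $\tup{\delta_\tT,\delta_\tS,\gamma,I}$, written with the fluents, action types and variable names of the problem. Here $I$ is a database, and $\gamma$ is either $\bot$ or the program that remains of the current task. The state is \emph{idle} if $\gamma=\bot$ and \emph{busy} otherwise. As in the arena of DFLPS, we divide a task into single \emph{moves}:
\[
\begin{array}{lll}
\text{request:}&\tup{\delta_\tT,\delta_\tS,\bot,I}\to\tup{\delta'_\tT,\delta_\tS,\gamma,I\cdot\ac}
 &\text{if }\delta_\tT\step{\ac}\delta'_\tT\text{ and }\ac\mapsto\gamma;\\
\text{work:}&\tup{\delta_\tT,\delta_\tS,\gamma,I}\to\tup{\delta_\tT,\delta'_\tS,\gamma',I\cdot\ac}
 &\text{if }\delta_\tS\step{\ac}\delta'_\tS\text{ and }\gamma\step{\ac}\gamma';\\
\text{finish:}&\tup{\delta_\tT,\delta_\tS,\gamma,I}\to\tup{\delta_\tT,\delta_\tS,\bot,I}
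 &\text{if }I\models\n{Final}(\gamma).
\end{array}
\]
The labelled arrows denote steps in $I$. A \emph{response} is a path of moves that starts in a busy state and ends at its first idle state. Let $W$ be the largest set of idle states satisfying \eqref{eq:ok} such that
\begin{equation}\label{eq:W}
\text{for every $p\in W$ and every move $p\to q$, some response from $q$ ends in $W$.}
\end{equation}
To a pair $c$ we associate the state $\sigma(c)=\tup{\delta_\tT,\delta_\tS,\bot,I_c}$.

\begin{lemma}\label{lem:W}
A pair $c$ belongs to $\preceq$ iff $\sigma(c)\in W$.
\end{lemma}

\begin{proof}
The challenges at $c$ give exactly the requests from $\sigma(c)$. Since a situation determines its sequence of actions, \eqref{eq:outcome} says that $\delta_\tS$ and $\gamma$ perform the same actions and that the remainder of $\gamma$ is then final. So, by \eqref{eq:prog}, $\sigma$ maps the outcomes of a challenge onto the ends of the responses to its request. It follows that $\sigma(\preceq)$ satisfies the conditions defining $W$, and that $\sigma^{-1}(W)$ satisfies those defining $\preceq$. Maximality gives both inclusions.
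\end{proof}

\begin{definition}[State-boundedness]
A problem is \emph{state-bounded} if, for some $b$, every state reachable by moves from $q_0=\sigma(c_0)$ has at most $b$ facts.
\end{definition}

Since there are finitely many fluents, this is the same as bounding the number of objects that occur in facts, which is how DFLPS phrase it. The condition holds whenever both BATs are bounded, because moves use only executable actions.

The \emph{size} of a program is the number of nodes in its syntax tree, including those of its tests and action terms. An object, a variable and $\n{nil}$ each count as one node. The size of a state is the total size of its programs plus its number of facts. Let $Q_L$ be the set of states of size at most $L$.

\begin{lemma}\label{lem:size}
In a state-bounded problem, some $Q_L$ contains all reachable states.
\end{lemma}

\begin{proof}
A \emph{remainder} of $\delta$ is a program obtained from $\delta$ by zero or more derivable transitions, in arbitrary databases. We show by induction on the size $n$ of $\delta$ that its remainders have size at most $n^2$. Write $\delta'_i$ for a remainder of $\delta_i$, and $n_i$ for the size of $\delta_i$. By the rules, a remainder other than $\delta$ itself has one of the following forms.
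\begin{itemize}
\item It is $\n{nil}$, or a remainder of a smaller program: a branch of a choice, the second part of a sequence, or an instance of the body of a pick. The bound follows at once.
\item It is $\delta_1';\delta_2$ with $\delta=\delta_1;\delta_2$, or $\delta_1';\delta$ with $\delta=\delta_1^*$. (Restarting the loop discards $\delta_1'$ and gives the same form again.) Its size is at most $(n-1)^2+1+n\le n^2$, as $n\geq2$.
\item It is $\delta'_1\circ\delta'_2$ with $\delta=\delta_1\circ\delta_2$, where $\circ$ is $\parallel$ or $\sync$. Its size is at most $n_1^2+n_2^2+1\le n^2$.
\end{itemize}
The programs in a reachable state are remainders of $\delta^0_\tT$, of $\delta^0_\tS$ and of an instance of some $\delta_A$. If these all have size at most $n$, we can take $L=3n^2+b$.
\end{proof}

\subsection{Moves as equality formulas}

Fix $L$. Take a state in $Q_L$, list its facts in any order, and replace the successive occurrences of objects in its programs and facts by new variables $y_1,y_2,\dots$ We call the result a \emph{template}. Templates are expressions of bounded size over a finite alphabet, so we can list them all as $t_1(\vec y),\dots,t_K(\vec y)$, with $\vec y=(y_1,\dots,y_m)$ long enough for each. For $1\le i\le K$, we call the tuple $(i,\vec d)\in\Delta^{m+1}$ a \emph{code} of the state $t_i(\vec d)$. A state has a code, possibly several, iff it belongs to $Q_L$.

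For a query $\phi$ and a template $t$, let $\phi^t$ be obtained by replacing each fluent atom $f(\vec x)$ with the disjunction of the equations $\vec x=\vec r$, over the facts $f(\vec r)$ listed in $t$. This equality formula says that $\phi$ holds in the database of $t(\vec y)$.

\begin{example}
If the facts of $t$ are $\n{at}(y_1,y_2)$ and $\n{at}(y_3,y_4)$, then the query $\exists j.\n{at}(x,j)$, ``part $x$ is at some resource'', becomes $\exists j.(x=y_1\land j=y_2)\lor(x=y_3\land j=y_4)$, that is, $x=y_1\lor x=y_3$.
\end{example}

\begin{lemma}\label{lem:move}
Given $L$, one can compute equality formulas that hold only of codes and express the following about the coded states:
\begin{itemize}
\item $\n{Idle}(\vec u)$, $\n{Busy}(\vec u)$, $\n{Ok}(\vec u)$: the state is idle, is busy, or is idle and satisfies \eqref{eq:ok}, respectively;
\item $\n{Move}(\vec u,\vec v)$: there is a move from the first state to the second;
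\item $\n{Exit}(\vec u)$: there is a move from the state to a state outside $Q_L$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\vec u=(u_0,\vec y)$. Each formula has the form $\bigvee_i(u_0=i\land\cdots)$, so it suffices to treat one template $t(\vec y)$. The template determines whether the state is idle or busy, and \eqref{eq:ok} is expressed by the translation $\phi\mapsto\phi^t$.

For the moves, apply the rules of Section~\ref{sec:congolog} to the programs of $t$ symbolically: at each pick use a new variable in place of $d$, and collect the conditions $\n{Final}(\delta_1)$ instead of testing them. Every premise concerns a smaller program, so there are finitely many derivations. Each yields a triple $(\theta,\ac,\delta')$, where $\theta$ is the conjunction of the collected conditions. Apart from those conditions, no rule depends on which objects occur in a program. So the ground derivations are exactly the instances of the symbolic ones in which $\theta$ holds.

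Consequently, the moves from $t(\vec y)$ are the instances of finitely many \emph{schemas} whose guards hold:
\begin{itemize}
\item a request for each triple $(\theta,\ac,\delta'_\tT)$ of $\delta_\tT$ and each action rule, taken with new variables $\vec z'$, with guard $\theta\land\n{Poss}_{\ac}\land\ac=A(\vec z')$;
\item a work move for each two triples $(\theta,\ac,\delta_\tS')$ of $\delta_\tS$ and $(\theta',\ac',\gamma')$ of $\gamma$, with guard $\theta\land\theta'\land\n{Poss}_{\ac}\land\ac=\ac'$;
\item a finish, with guard $\n{Final}(\gamma)$.
\end{itemize}
The first kind applies if $t$ is idle, and the other two if it is busy. Each schema $e$ has new variables $\vec z$, a guard $g_e$, resulting programs, and queries $\Phi^e_f(\vec x)$ for the resulting fluents. These queries are $\Phi_{f,\ac}(\vec x)$, or $f(\vec x)$ for a finish.

The result of $e$ equals $t_j(\vec y')$ iff two conditions hold. First, the programs coincide. This is $\False$ if their syntax trees differ outside the positions of objects, and is otherwise the conjunction of the equations between the terms in those positions. Second, the databases coincide:
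\[
\bigwedge_f\forall\vec x.\ f(\vec x)^{t_j(\vec y')}\equiv\Phi^e_f(\vec x)^{t(\vec y)} .
\]
For $\vec v=(v_0,\vec y')$, let $\n{Res}_e(\vec y,\vec z,\vec v)$ be the disjunction, over $j$, of $v_0=j$ conjoined with these two conditions. It says that $\vec v$ codes the result of $e$. For the template $t$, the formulas $\n{Move}$ and $\n{Exit}$ are therefore
\[
\bigvee_e\exists\vec z.\,(g_e^{\,t}\land\n{Res}_e)
\qquad\text{and}\qquad
\bigvee_e\exists\vec z.\,(g_e^{\,t}\land\neg\exists\vec v.\n{Res}_e).\qedhere
\]
\end{proof}

\subsection{Computing the controller}

We can now prove the result of DFLPS.

\begin{theorem}\label{th:main}
There is an algorithm that, given a state-bounded manufacturing problem, decides whether the target program is realizable and, if it is, produces a computable controller. In particular, this applies when both BATs are bounded. The bound need not be part of the input.
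\end{theorem}

\begin{proof}
Let $L$ be at least the size of $q_0$, and let $\vec u^0$ be a code of $q_0$. By Lemmas~\ref{lem:move} and~\ref{lem:eq}(b), we can compute equality formulas for the least solutions of
\begin{align*}
\n{Reach}(\vec v)&\equiv \vec v=\vec u^0\lor\exists\vec u.\,(\n{Reach}(\vec u)\land\n{Move}(\vec u,\vec v)),\\
\n{Resp}(\vec v,\vec w)&\equiv\n{Busy}(\vec v)\land\exists\vec v'.\,\bigl(\n{Move}(\vec v,\vec v')\land
 [(\n{Idle}(\vec v')\land\vec v'=\vec w)\lor\n{Resp}(\vec v',\vec w)]\bigr),
\end{align*}
and then for the greatest solution of
\begin{equation}\label{eq:sim}
\n{Sim}(\vec u)\equiv\n{Ok}(\vec u)\land\forall\vec v.\,\bigl[\n{Move}(\vec u,\vec v)\supset
\exists\vec w.\,(\n{Resp}(\vec v,\vec w)\land\n{Sim}(\vec w))\bigr].
\end{equation}

\emph{Choosing $L$.} The sentence $\exists\vec u.(\n{Reach}(\vec u)\land\n{Exit}(\vec u))$ holds iff some path from $q_0$ leaves $Q_L$, as one sees from the first move that leaves it. Increase $L$ until this sentence is false. By Lemma~\ref{lem:size}, this happens eventually. All reachable states then have codes, and on these codes $\n{Move}$ and $\n{Resp}$ describe exactly the moves and the endpoints of responses.

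\emph{Deciding realizability.} On reachable states, \eqref{eq:sim} is the definition of $W$. Indeed, the reachable states with a code in $\n{Sim}$ form a set satisfying \eqref{eq:ok} and \eqref{eq:W}, so they lie in $W$. Conversely, let $X$ be the set of all codes of reachable states in $W$. Each member of $X$ satisfies the right side of \eqref{eq:sim} with $X$ in place of $\n{Sim}$, so $X\subseteq\n{Sim}$. By Lemma~\ref{lem:W}, the target program is realizable iff $\n{Sim}(\vec u^0)$.

\emph{The controller.} Given a reachable pair in $\preceq$ and a challenge, let $q$ be the state that results from the corresponding request. Its programs are given. Its fluents are defined by equality formulas, obtained from the initial facts by applying \eqref{eq:prog} along the given situations. So ``$\vec v_0$ codes $q$'' is an equality formula, built like $\n{Res}_e$, and Lemma~\ref{lem:eq}(a) finds such a code $\vec v_0$.

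By Lemma~\ref{lem:W}, some response from $q$ ends in $W$. Hence the equality formula
\[
\bigwedge_{0\le j<k}\bigl(\n{Busy}(\vec v_j)\land\n{Move}(\vec v_j,\vec v_{j+1})\bigr)\ \land\ \n{Sim}(\vec v_k)
\]
has a solution $\vec v_1,\dots,\vec v_k$ for some $k$. In fact, $k$ need not exceed the number of iterations used to compute $\n{Resp}$. The controller finds a solution by Lemma~\ref{lem:eq}(a). In the same way it finds, for each move, a schema and values of its variables $\vec z$, and hence the action performed. The work moves now give a sequence of system configurations linked by $\n{Trans}$. This sequence leads to an outcome whose state is in $W$, and which therefore belongs to $\preceq$. The controller returns this sequence.
\end{proof}

\subsection{Relation to the game formulation}

DFLPS also characterize realizability, without boundedness, by the truth at $q_0$ of
\[
\nu X.\mu Y.\bigl((\n{Ok}\land[-]X)\lor(\n{Busy}\land\langle-\rangle Y)\bigr).
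\]
We did not need this fact, but it follows from Lemma~\ref{lem:W}. Let $H(X)$ be the set of idle states that satisfy \eqref{eq:ok} and have all their successors in $X$. For a set $Z$ of idle states, let $G(Z)$ consist of $Z$ and the busy states with a response ending in $Z$. The inner fixpoint is $G(H(X))$, so the formula denotes the greatest fixpoint $V$ of $GH$, while $W$ is the greatest fixpoint of $HG$. Now $G(W)$ is a fixpoint of $GH$, and $H(V)$ is a fixpoint of $HG$. Thus $G(W)\subseteq V=G(H(V))\subseteq G(W)$, and the idle states in $V$ are exactly those of $W$.

The arena as printed by DFLPS differs from their definition of simulation in two details: it does not test $\n{Agree}$, and it requires at least one system action per request. We have followed the definition. To follow the arena instead, drop $\n{Agree}$ from \eqref{eq:ok}, require $s'_\tS\neq s_\tS$ in \eqref{eq:outcome}, and merge each finish with the work move before it. The guard of a merged move has the further conjunct $\n{Final}(\gamma')$, with each fluent $f$ replaced by $\Phi_{f,\ac}$. The proofs are otherwise unchanged.

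\section{Conclusions}

We have shown that, for state-bounded manufacturing problems, the definition of simulation can be evaluated as it stands, and that a controller is obtained by solving equality formulas. Boundedness is used once, to fit the reachable states into tuples of one length.

The structure of the object domain matters only in Lemma~\ref{lem:eq}. That lemma also holds over $(\mathbb Q,<)$: a quantified variable is eliminated by substituting an equal term or by comparing its lower and upper bounds, which introduces no constants, and a solution is found among the constants, between them or beyond them. Theorem~\ref{th:main} therefore remains true when objects are rationals and queries may compare them, as one may wish to do with diameters or speeds. The argument does not extend to arithmetic, where finitely many variables admit infinitely many inequivalent formulas. We have also made no attempt at efficiency, and leave open how the procedure performs on realistic facilities.

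\end{document}
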